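# The Price of Positivity in Zeroth-Order Hessian Approximation: Sharp Bounds on the Ridge

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) Newton methods add a ridge $\lambda I$ to a random Hessian estimate before inverting it. The recent ZoVH estimator is unbiased, but the stability of its regularized inverse is assumed. We determine the smallest ridge that makes an unbiased $K$-query estimator positive semidefinite almost surely. For convex $L$-smooth objectives in large dimension $d$ and $3\le K\le d$, it is $\Theta(Ld\sqrt{\log K}/K)$. It continues as $\Theta(L\sqrt{d\log d/K})$ up to $K=d\log d$, and as $\Theta(L(d\log d/K)^2)$ up to $K=d^{1+c}$. The lower bounds allow arbitrary adaptive queries and require no bound on the variance. A new adaptive estimator attains the first two rates. In particular, a ridge of size $L$ costs $\Theta(d\log d)$ queries. Single-step sampling policies need $\Omega(d^2)$ queries for the same guarantee, unless their variance is exponential in $d$.

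## 1. Introduction

ZO Newton methods build an estimate $\widehat H$ of the Hessian from a few function values, add a ridge, and invert. The step $-(\widehat H+\lambda I)^{-1}g$ is a descent direction for every nonzero gradient $g$ exactly when $\widehat H+\lambda I$ is positive definite. Since Spall (2000), the usual way to ensure this has been to modify the eigenvalues of the estimate, which introduces bias. Related work is discussed in Appx. A.

Qiu et al. (2026) derive unbiased Hessian estimators from single-step policy optimization. They use one of them, ZoVH, with a ridge and three queries per step. Their error bound for the inverse (their Thm. 5.2) assumes that the spectrum of $\widehat H+\lambda I$ stays at distance $\rho\lambda$ from zero. This leaves open whether a better policy, a better baseline or query reuse could guarantee positivity. We ask for the smallest ridge at which *any* unbiased estimator can do so.

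Our **first** contribution is the answer up to absolute constants, including the logarithms (Sec. 3). With at most $d$ queries, the ridge must exceed the curvature bound $L$ by a factor of order $d\sqrt{\log K}/K$.

Our **second** contribution is an estimator that attains this bound (Sec. 4). It is built from a sum of squares along a short chain of adaptive probes, arranged so that all unwanted powers of the Hessian cancel in expectation.

Our **third** contribution is a lower-bound method that uses only unbiasedness and positivity (Sec. 5). It averages the estimator against a signed prior that every $K$-query algorithm sees as a positive one. We also separate single-step from multi-step policies.

## 2. Preliminaries

**Problem Setup.** Let $F(\theta)=\mathbb E_\xi f(\theta;\xi)$ on $\mathbb R^d$, and let $F_\mu(\theta)=\mathbb E_{u\sim\mathcal N(0,I)}F(\theta+\mu u)$ with $\mu>0$. A *$K$-query estimator* draws a random seed and one sample $\xi$. It evaluates $f(\cdot;\xi)$ exactly at no more than $K$ adaptively chosen points and returns a symmetric matrix $\widehat H$. All maps are Borel.

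**Assumption 2.1 (Convexity and Smoothness).** Each $f(\cdot;\xi)$ is twice differentiable, $0\preceq\nabla^2f\preceq LI$, and $\nabla^2f$ is $L_2$-Lipschitz.

Compared with Qiu et al., we add convexity and drop the global Lipschitz bound on $f$ itself, so that quadratics are included.

**Definition 2.2 (Ridge).** An estimator is *unbiased* if $\mathbb E\widehat H=\nabla^2F_\mu(\theta)$, and it *has ridge* $\lambda\ge0$ if $\widehat H+\lambda I\succeq0$ almost surely. Both must hold for every objective satisfying Assump. 2.1. Let $\lambda^\star(d,K)$ be the infimum of the ridges of unbiased $K$-query estimators.

**Remark.** An estimator with ridge $\lambda/2$ satisfies $\|(\widehat H+\lambda I)^{-1}\|\le2/\lambda$. This is the bound that Qiu et al. obtain from their assumption with $\rho=1/2$. Their assumption also permits negative eigenvalues. Our lower bounds concern positivity and do not apply to that weaker condition.

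**Notations.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $x^{\otimes2}=xx^\top$, and $\operatorname{sym}(X)=(X+X^\top)/2$. The letters $c,C$ denote positive absolute constants. Throughout, $d$ exceeds a large absolute constant.

## 3. The Optimal Ridge

**Theorem 3.1 (Optimal Ridge).** There is $c>0$ such that, up to absolute constant factors,

$$
\lambda^\star(d,K)\asymp L\cdot
\begin{cases}
d\sqrt{\log K}/K, & 3\le K\le d,\\[2pt]
\sqrt{d\log d/K}, & d\le K\le d\log d,\\[2pt]
(d\log d/K)^2, & d\log d\le K\le d^{1+c}.
\end{cases}
$$

**Remark.** The proof is in Appx. B.8. The first line covers the budgets used by ZoVH. Write $H=\nabla^2F_\mu(\theta)$. At any admissible ridge in that range,

$$
\|\lambda(H+\lambda I)^{-1}g-g\|\le\frac L\lambda\|g\|=O\Big(\frac{K}{d\sqrt{\log K}}\Big)\|g\|.
$$

So even the exact regularized Newton direction is close to a rescaled gradient. Every method that enforces positivity at a smaller ridge must be biased. The theorem also covers query reuse, with $K$ counting all queries on which the estimate depends.

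## 4. Positive Hessian Approximation

We describe the estimators for a quadratic with Hessian $H$, where a bilinear form $a^\top Hb$ costs $O(1)$ queries. Appx. B.2 transfers them to general objectives without bias.

### 4.1 Small Budgets

Let $g_1$ be a random projection of $Hg_0$. The square $(g_0+g_1)^{\otimes2}$ is positive semidefinite, and its cross term estimates $H$. However, its mean also contains $H^2$. Each further square below cancels the unwanted term left by the previous one.

**Definition 4.1 (Chained Estimator).** Fix integers $2\le k\le m\le d$ and set

$$
J=\lceil\log_2(k+1)\rceil,\quad \beta=\frac1{11}\sqrt{\frac mk},\quad \gamma=\frac{d(d(k+1)-2)}{k(d-1)(d+2)},\quad w=\frac{d(k+1)-2}{(k-1)(d+2)}.
$$

Independently draw a uniform unit vector $g_0$, uniform orthogonal projectors $P_1,\dots,P_{J+1}$ of rank $k$, and one such projector $P'$ of rank $m$. Put $g_n=\beta\gamma^{n-1}P_nHg_{n-1}/L$ and

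$$
B=(g_0+g_1)^{\otimes2}+\sum_{n=1}^J(g_{n-1}-g_{n+1})^{\otimes2}+g_J^{\otimes2}+w\big(\|g_{J+1}\|^2P_{J+1}-g_{J+1}^{\otimes2}\big).
$$

Let $e_i=g_{i-1}/\|g_{i-1}\|$, with $e_i=0$ if $g_{i-1}=0$. Let $r_i=\|P_iHe_i\|/L$ and

$$
T=4+\sum_{n=1}^{J+1}\frac{2^{n+1}}n\sum_{i=1}^n(3\beta r_i)^{2n}.
$$

Draw $n\ge1$ with probability $2^{-n}$, and draw $i$ uniformly from $\{1,\dots,n\}$. Set $T'=4$ if $n>J+1$, and otherwise set

$$
T'=4+2\big(6\beta\|P'He_i\|/L\big)^{2n}\prod_{j=0}^{n-1}\frac{k+2j}{m+2j}.
$$

The estimator is

$$
\widehat H=\frac{Ld^2}{2\beta k}\Big(B+\frac{T-\operatorname{tr}B-T'}{d}\,I\Big)+(g_0^\top Hg_0)I. \tag{1}
$$

**Theorem 4.2 (Ridge of the Chained Estimator).** Under Assump. 2.1, estimator (1) has an unbiased implementation with $O(k\log k+m)$ queries and ridge $34Ld/\sqrt{km}$.

**Remark.** The proof is in Appx. B.2. The ridge pays for subtracting the trace of $B$. The variable $T$ dominates this trace, while $T'$ has the same mean as $T$ and never exceeds $6$. Thus $T-T'$ is a zero-mean baseline that controls the worst case. With $k\asymp K/\log K$ and $m\asymp K$, it improves a factor $\log K$ in the ridge to $\sqrt{\log K}$.

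### 4.2 Large Budgets

**Proposition 4.3 (Polynomial Square Root).** For $\kappa\ge1$, there is an unbiased estimator with ridge $3L/\kappa$, with $O(d\sqrt\kappa\log(d\kappa))$ queries, and with $\|\widehat H\|_F=O(dL)$.

**Remark.** The proof is in Appx. B.3. It uses the standard polynomial approximation of a matrix square root. The new result for this range is the lower bound.

## 5. Lower Bounds

The results of this section require unbiasedness and positivity only on deterministic quadratics with $0\preceq H\preceq LI$. They remain valid if each query returns an arbitrary linear functional of $H$.

### 5.1 Adaptive Estimators

**Theorem 5.1 (Small Budgets).** For $3\le K\le d\log d$, every unbiased $K$-query estimator with ridge $\lambda$ satisfies

$$
\lambda+\frac L2\ \ge\ cLd\sqrt{\frac{\log K}{K\min\{K,d\}}}.
$$

**Remark.** The proof is in Appx. B.5. A Gaussian prior on matrices of bounded norm has entry variance $O(1/d)$. For $K<d$, a signed prior lets us act as if this variance were of order $1/K$. We then construct a test matrix that is positive on almost all transcripts. Unbiasedness forces its inner product with the estimator to be negative when the ridge is too small.

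**Theorem 5.2 (Large Budgets).** There are $c,\varepsilon>0$ such that, for $1\le\kappa\le d^\varepsilon$, every unbiased estimator with ridge $L/\kappa$ needs $K>cd\sqrt\kappa\log d$ queries.

**Remark.** The proof is in Appx. B.6. Neither theorem assumes finite variance. Both therefore cover importance sampling with arbitrarily large weights on rare transcripts.

### 5.2 Single-Step Policies

Call an estimator *single-step* if it chooses all query points before seeing any answer. This includes ZoVH without query reuse, under any sampling policy, baseline, weighting or post-processing.

**Theorem 5.3 (Single-Step Policies).** There is $c>0$ with the following property. If an unbiased single-step estimator has ridge $L$ and satisfies $\mathbb E\|\widehat H\|_F^2\le e^{cd}L^2$ on these quadratics centered at $\theta$, then $K>cd^2$.

**Remark.** The proof is in Appx. B.7. By Prop. 4.3, adaptivity achieves the same guarantee with $O(d\log d)$ queries.

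## 6. Conclusion

We determined the ridge needed for unbiased and positive ZO Hessian approximation, from three queries up to $d^{1+c}$ queries. Sharp bounds for larger budgets remain open. The results assume exact arithmetic and a worst-case query budget, and the proof for $K<d$ relies on exact unbiasedness. They concern the Hessian estimate itself, whose inverse is stable but generally biased.

## A. Related Works

**ZO Hessian Approximation.** Spall (2000), Balasubramanian and Ghadimi (2022), Pachal et al. (2026), Ji et al. (2026) and Qiu et al. (2026) analyze the bias and variance of particular estimators. We know of no earlier lower bound on the ridge of an arbitrary unbiased ZO estimator.

**Positivity and Unbiasedness.** Jacob and Thiery (2015) study the existence of nonnegative unbiased scalar estimators. Kaniewski et al. (2015) study their query complexity on the Boolean cube and relate it to the Sherali–Adams hierarchy. Our signed prior plays the role of a pseudo-distribution in that hierarchy.

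**Query Lower Bounds.** Dorn et al. (2026) prove that accurately minimizing a quadratic of condition number $\kappa$ needs $\Omega(d\min\{d,\sqrt\kappa\})$ function values. Chewi et al. (2023) show that Gaussian sampling takes $\Theta(\sqrt\kappa\log d)$ gradient queries for $\kappa\le d^{1/5-\delta}$; see also Zhou and Suzuki (2026). These are the closest results to our third regime, and Prop. 4.3 follows the polynomial approach to sampling. They concern different tasks and do not address budgets far below $d$. Needell et al. (2022) and Kacham and Woodruff (2023) study adaptivity in the linear measurement model.

**Techniques.** The radial lift in Lem. B.4 is Matheron's montée and descente (Gneiting, 2002). The matrix polynomial $N(t)$ below has the form appearing in the Ihara–Bass formula (Bass, 1992). Controlling it through its determinant is inspired by Bordenave et al. (2022). Combining Gaussian integration by parts with the Poincaré inequality follows Haagerup and Thorbjørnsen (2005). The second-moment calculation in Thm. 5.3 follows Li and Woodruff (2016).

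## B. Proofs

### B.1 Useful Lemmas

We use the following standard facts (Ledoux, 2001; Davidson and Szarek, 2001). Let $W\sim\mathcal N(0,\sigma^2I)$ on a Euclidean space.

- **Poincaré:** $\operatorname{Var}h(W)\le\sigma^2\,\mathbb E\|\nabla h(W)\|^2$.
- **Concentration:** if $h$ is 1-Lipschitz, then $\mathbb P(|h-\mathbb Eh|>u)\le2e^{-u^2/(2\sigma^2)}$. On the unit sphere of $\mathbb R^d$, the bound is $2e^{-cdu^2}$.
- **Isoperimetry:** if $h$ is 1-Lipschitz and $\mathbb P(h\le u)\le1/4$, then $\mathbb P(h\le u+\sigma)\ge2\,\mathbb P(h\le u)$.
- **Spectral edge:** a GOE matrix with off-diagonal variance at most $1/d$ has $\mathbb E\|G\|\le2+O(d^{-1/2})$. The same holds after removing its trace.

We also use $\|q(X)-q(X')\|_F\le\max|q'|\cdot\|X-X'\|_F$ for symmetric $X,X'$, where the maximum is over an interval containing both spectra.

**Lemma B.1 (Unbiased Probes).** Under Assump. 2.1, for each $\delta>0$ there is a random matrix $H$ with $0\preceq H\preceq LI$ and $\mathbb EH=\nabla^2F_\mu(\theta)$ that can be probed as follows. For any unit vector $u$, three queries return a number in $[0,L]$ within $\delta$ of $u^\top Hu$. Its mean, given $H$ and all earlier probes, is $u^\top Hu$.

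*Proof.* Partition $\mathbb R^d$ into cubes on which $\nabla^2f$ varies by at most $\delta$. Draw $\xi$, and draw a cube according to $\mathcal N(\theta,\mu^2I)$. Let $H$ be the mean of $\nabla^2f(\cdot;\xi)$ under this Gaussian conditioned on the cube.

For each probe, draw a fresh point from the conditioned law and take the line through it in direction $u$. The conditional density along this line is continuous on an interval.

Such a density is a countable mixture of symmetric triangular densities supported in the interval. To see this, interpolate a slightly smaller compactly supported function on a fine uniform grid. The result is a sum of triangles that lies below the density and carries half its mass. Subtract it and repeat.

Draw one triangle from the mixture, with center $x$ and half-width $h$. Return

$$
\big(f(x+hu;\xi)-2f(x;\xi)+f(x-hu;\xi)\big)/h^2.
$$

This is the average of $u^\top\nabla^2f\,u$ under that triangle, which proves all claims. ∎

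By polarization, six queries give an unbiased probe of $a^\top Hb$ with error at most $\delta\|a\|\|b\|$.

**Lemma B.2 (Determinant and Adjugate).** For every complex $d\times d$ matrix $N$,

$$
|\det N|^2\le e^{\|N\|_F^2-d},\qquad \|\operatorname{adj}N\|^2\le e^{\|N\|_F^2-d+1}.
$$

*Proof.* Apply $s^2\le e^{s^2-1}$ to all singular values, and then to the $d-1$ largest. ∎

### B.2 Proof of Thm. 4.2

Steps 1 to 3 assume exact bilinear forms. Set $L=1$, and write $X\simeq X'$ if $X-X'$ is a multiple of $I$.

**Step 1: Projector moments.** Let $P$ be a uniform projector of rank $k$ and let $x$ be a unit vector. The Beta law of $\|Px\|^2$ gives

$$
\mathbb E\|Px\|^{2n}=\prod_{j=0}^{n-1}\frac{k+2j}{d+2j}. \tag{2}
$$

By symmetry, $\mathbb E(Px)^{\otimes2}=axx^\top+bI$. By (2), $a+db=k/d$ and $a+b=\frac{k(k+2)}{d(d+2)}$. Hence $a=\gamma k^2/d^2$.

The matrix $\|Px\|^2P-(Px)^{\otimes2}$ is positive semidefinite, annihilates $x$, and has mean trace $k(k-1)/d$. Its mean is therefore $\frac{k(k-1)}{d(d-1)}(I-xx^\top)$. By the choice of $w$,

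$$
w\,\mathbb E\big[\|Px\|^2P-(Px)^{\otimes2}\big]\simeq-\mathbb E(Px)^{\otimes2}. \tag{3}
$$

**Step 2: Unbiasedness.** Let $\beta_n=\beta\gamma^{n-1}$ and $X_n=\mathbb Eg_n^{\otimes2}$. Then $X_0=I/d$ and $X_n\simeq\beta_n^2aHX_{n-1}H$. By induction, each $X_n$ commutes with $H$. It follows that

$$
\mathbb E[g_{n+1}g_{n-1}^\top]=\beta_{n+1}\beta_n(k/d)^2H^2X_{n-1}=\beta_n^2aH^2X_{n-1}\simeq X_n.
$$

Expanding the squares in $B$ and using (3), we get

$$
\mathbb EB\simeq2X_0+2\,\mathbb E\operatorname{sym}(g_1g_0^\top)+2\sum_{n=1}^J\big(X_n-\mathbb E\operatorname{sym}(g_{n+1}g_{n-1}^\top)\big)\simeq\frac{2\beta k}{d^2}H.
$$

Both $P_i$ and $P'$ are independent of $e_i$, so (2) gives $\mathbb ET=\mathbb ET'$. The first term of (1) thus has mean $H-(\operatorname{tr}H/d)I$. The second has mean $(\operatorname{tr}H/d)I$.

**Step 3: Ridge.** We have $0<\gamma\le1+1/k$ and $J\le k$, so $\beta_n\le3\beta$ for $n\le J+1$. By the AM–GM inequality,

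$$
\|g_n\|^2\le\prod_{i=1}^n(3\beta r_i)^2\le\frac1n\sum_{i=1}^n(3\beta r_i)^{2n}.
$$

Since $w(k-1)\le k+1$ and $k+3\le2^{J+2}$,

$$
\operatorname{tr}B\le4\sum_{n=0}^J\|g_n\|^2+(k+3)\|g_{J+1}\|^2\le T.
$$

Also $T'\le4+2(36\beta^2\cdot3k/m)^n\le6$. As $B\succeq0$, we obtain

$$
\widehat H\succeq-\frac{3d}{\beta k}I=-\frac{33d}{\sqrt{km}}I.
$$

The estimator uses at most $(J+1)k+m+1$ bilinear forms.

**Step 4: General objectives.** Condition on the matrix $H$ of Lem. B.1. Below, $o(1)$ denotes a deterministic bound that vanishes as $\delta\to0$ with $d$ fixed.

Run the recursion twice, with the same $g_0$ and projectors but independent probes. Given $g_0$ and the projectors, the two copies are independent. By linearity, each has the exact vectors as its mean. The matrix $B$ is a quadratic function of these vectors. Evaluating the associated symmetric bilinear map on the two copies gives $\widetilde B=B+o(1)$ with $\mathbb E\widetilde B=\mathbb EB$.

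Define $T$ and $T'$ using exact bilinear forms at the unit vectors $e_i$ of the first copy. These $e_i$ are still independent of $P_i$ and $P'$. Hence $\mathbb ET=\mathbb ET'$ and $T'\le6$. Step 3 along the first copy gives $\operatorname{tr}\widetilde B\le T+o(1)$.

Given all choices so far, $T-T'$ is a polynomial $q(x)$ of degree at most $2J+2$ in a vector $x$ of $O(kJ+m)$ bilinear forms. Probe each form to obtain $\tilde x$, and expand $q(x)-q(\tilde x)$ in monomials of $x-\tilde x$. Choose one term uniformly and estimate each of its factors by a fresh probe. Multiply by the number of terms and add $q(\tilde x)$. The result is unbiased for $q(x)$ and lies within $o(1)$ of it.

Finally, estimate $g_0^\top Hg_0$ by one probe. Substituting these quantities in (1) preserves the mean and increases the ridge by $o(1)$. ∎

### B.3 Proof of Prop. 4.3

Set $L=1$. Bernstein's theorem (Trefethen, 2013, Thm. 8.2) states that a function analytic and bounded by $M$ in the Bernstein ellipse of parameter $s>1$ has a degree-$n$ approximation with error at most $2Ms^{-n}/(s-1)$. For $\sqrt{x+1/\kappa}$ on $[0,1]$, we may take $s=1+\kappa^{-1/2}$ and $M=O(1)$.

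Thus some polynomial $p$ of degree $O(\sqrt\kappa\log(d\kappa))$ has residual $r(x)=x+1/\kappa-p(x)^2$ bounded by $1/(d\kappa)$ on $[0,1]$. For a uniform unit vector $u$, put

$$
\widehat H=d\,(p(H)u)^{\otimes2}+d\operatorname{sym}\big(u\,(r(H)u)^\top\big)-I/\kappa.
$$

Then $\mathbb E\widehat H=H$, $\widehat H\succeq-2I/\kappa$ and $\|\widehat H\|_F=O(d)$. Each product with $H$ costs $d$ bilinear forms. The two-copy construction in Step 4 above handles general objectives. ∎

### B.4 Moment Identities Forced by Unbiasedness

Let $\mathbb S_0$ be the space of traceless symmetric matrices, of dimension $D=d(d+1)/2-1$. For a scale $R>0$, consider

$$
f(x)=\tfrac12(x-\theta)^\top H(x-\theta),\qquad H=\tfrac L2(I-X/R),\qquad X\in\mathbb S_0,\quad\|X\|\le R.
$$

Given an unbiased estimator with ridge $\lambda$, put $\widehat A=(\widehat H+\lambda I)/(d(\lambda+L/2))$. Redefine $\widehat A$ as zero wherever it is undefined or not positive semidefinite. For $\|X\|\le R$,

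$$
\mathbb E\widehat A=\frac{I-\alpha X}{d},\qquad \mathbb E\operatorname{tr}\widehat A=1,\qquad\text{where }\alpha=\frac{L}{R(L+2\lambda)}. \tag{4}
$$

Each query reveals one linear functional of $X$. After Gram–Schmidt and padding, the answers are $y_k=\langle Q_k,X\rangle$ for adaptively chosen orthonormal $Q_1,\dots,Q_K\in\mathbb S_0$. A *transcript* consists of the seed $\omega$ and $y\in\mathbb R^K$. It determines

$$
V=\operatorname{span}(Q_k),\qquad Y=\sum_ky_kQ_k,\qquad \varrho=\widehat A/\operatorname{tr}\widehat A,
$$

with $\varrho=I/d$ if $\widehat A=0$. Fix the seed and apply Fubini's theorem one query at a time. An integral over $\mathbb S_0$ then equals the integral over $y$ of the integrals over the slices $Y+V^\perp$.

For $\sigma>0$, let $Z$ and $W$ be independent centered Gaussians on $V$ and $V^\perp$, with variance $\sigma^2$ in each direction. Then $G=Z+W$ is isotropic on $\mathbb S_0$. Under the prior given by the law of $G$, the vector $y$ has the $\mathcal N(0,\sigma^2I_K)$ density $\varphi_\sigma$, and the posterior is the law of $Y+W$. Define

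$$
\eta(X)=\sigma^2\sum_kQ_kXQ_k,\qquad \Sigma=\eta(I),\qquad N(t)=I-tY+t^2\Sigma.
$$

Since $\|\sum_kQ_k\otimes Q_k\|_F^2=K$, the Hilbert–Schmidt norm of $\eta$ and the trace of $\Sigma$ are

$$
\|\eta\|_{\rm HS}=\sigma^2\sqrt K,\qquad\operatorname{tr}\Sigma=K\sigma^2. \tag{5}
$$

**Lemma B.3 (Gaussian Prior).** Let $d\le K\le D$, $\sigma^2=d/D$, $d^{-1/10}\le\delta\le1$ and $R\ge2+\delta$. There is a measure $\mathbb Q$ of mass at most one, concentrated on transcripts with $\|Y\|_F^2\le2K\sigma^2$ and $\mathbb E\|Y+W\|\le2+\delta$, such that

$$
\int\operatorname{tr}\big(\varrho\,\mathbb E\Phi(Y+W)\big)\,d\mathbb Q=\frac1d\,\mathbb E\operatorname{tr}\big((I-\alpha G)\Phi(G)\big)+O(e^{-\sqrt d})
$$

for every matrix-valued $\Phi$ with $\|\Phi(X)\|\le(d+\|X\|_F)^{\sqrt d}$.

*Proof.* Let $\mathcal C=\{X:\|X\|\le2+\delta\}$. Draw the input from the Gaussian prior. Let $\widetilde{\mathbb Q}$ be the joint law of input and seed, multiplied by $\operatorname{tr}\widehat A\cdot1_{\mathcal C}$. By (4), its input marginal is the prior restricted to $\mathcal C$. Given the transcript, the input has the law of $Y+W$ conditioned on $\mathcal C$.

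Call a transcript *tame* if $\mathbb E\|Y+W\|\le2+\delta/2$. For any other transcript, concentration gives $\mathbb P(\|Y+W\|\le2+\delta/4)\le1/4$. By isoperimetry, $\mathbb P(Y+W\in\mathcal C)$ is at least twice this probability. Hence

$$
\widetilde{\mathbb Q}(\text{not tame})\le2\,\mathbb P(\|G\|>2+\delta/4)\le e^{-cd\delta^2}.
$$

Next let $\sigma'=(1+\delta/8)\sigma$. Since $\mathbb E\|W\|\le\mathbb E\|G\|\le3$, a tame transcript has $Y+(1+\delta/8)W\in\mathcal C$ with probability at least $1/2$. Applying (4) under the prior with parameter $\sigma'$ gives

$$
\mathbb E_\omega\int_{\text{tame}}\operatorname{tr}\widehat A\;\varphi_{\sigma'}\,dy\le2.
$$

When $\|y\|^2>2K\sigma^2$, we have $\varphi_{\sigma'}\ge e^{K\delta/16}\varphi_\sigma$. So the tame transcripts with $\|Y\|_F^2>2K\sigma^2$ have $\widetilde{\mathbb Q}$-mass at most $2e^{-K\delta/16}$.

Let $\mathbb Q$ be the transcript marginal of $\widetilde{\mathbb Q}$ with both exceptional sets removed. By (4),

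$$
\int\operatorname{tr}(\varrho\,\Phi)\,d\widetilde{\mathbb Q}=\frac1d\,\mathbb E\big[\operatorname{tr}((I-\alpha G)\Phi(G))\,1_{\mathcal C}(G)\big].
$$

Both $G$ and, on tame transcripts, $Y+W$ leave $\mathcal C$ with probability at most $e^{-cd\delta^2}$. By Cauchy–Schwarz, removing the exceptional sets, the conditioning and the indicator costs $e^{-cd^{4/5}}d^{O(\sqrt d)}$. ∎

**Lemma B.4 (Polynomial Tests).** Let $K\le d\log d$ be large, and let $\ell=K\sigma^2\in[1,\log K]$. Take $R=3\sigma\sqrt{\min\{K,d\}}$ and suppose $\alpha\sigma^2D/d=2$. There is a measure $\mathbb Q$ of mass at most one, concentrated on $\|Y\|_F^2\le2\ell$, with the following property.

Let $p$ be a matrix-valued polynomial on $\mathbb S_0+i\mathbb S_0$ with $\|p(X)\|\le2e^{8\|X\|_F^2}$. Suppose its terms of degree at most one are $I+bX$, where $b\in\{0,1\}$. Then

$$
\int\operatorname{tr}\big(\varrho\,\mathbb Ep(Y+iZ)\big)\,d\mathbb Q=1-2b+O(e^{C\ell}/K).
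$$

*Proof.* By Cauchy's estimate, the homogeneous parts of $p$ satisfy

$$
\|p_j(X)\|\le\min\big\{2^{1-j}e^{32\|X\|_F^2},\ 2e^8\|X\|_F^j\big\}.
$$

Also $\mathbb Ee^{s\|Z\|_F^2}\le e^{2s\ell}$ for $0\le s\le1/(4\sigma^2)$. We may therefore truncate $p$ at degree $n=\lceil\log_2K\rceil$, at a cost of $O(e^{C\ell}/K)$.

**Case $K\ge d$.** Rescale $X$, $R$ and $\sigma$ by a common factor, and $\alpha$ by its inverse, so that $\sigma^2=d/D$. Lem. B.3 then applies with $\delta=1$. In the original scale, use the test $\Phi(X)=\mathbb Ep(X+iG')$, where $G'$ is an independent copy of $G$. It satisfies the growth condition because $n=O(\log d)$.

Nonconstant holomorphic monomials of a circularly symmetric Gaussian have mean zero. Hence $\mathbb E\Phi(Y+W)=\mathbb Ep(Y+iZ)$. Likewise, only the terms of degree at most one contribute to the right side of Lem. B.3. That side equals $1-b\alpha\sigma^2D/d$.

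**Case $K<d$.** Consider smooth functions on $[0,\infty)$ with compact support in $[0,R^2)$, and the operator $(\mathcal Mq)(s)=\int_{\mathbb R}q(s+z^2)\,dz$. Since $\mathcal M^2q(s)=\pi\int_s^\infty q$, this operator has the inverse $q\mapsto-\mathcal Mq'/\pi$ on that class.

For $\psi(y)=q(\|y\|^2)$, define the signed prior

$$
\nu(X)=(\mathcal M^{-(D-K)}q)(\|X\|_F^2).
$$

It is smooth and supported on valid inputs. Its integral over *every* slice $Y+V^\perp$ is $\psi(y)$. Integrating the trace identity in (4) against $\nu$ gives

$$
\mathbb E_\omega\int\operatorname{tr}\widehat A\;\psi\,dy=\int\psi\,dy. \tag{6}
$$

Fubini applies because $\widehat A\succeq0$ has expected trace one. Since smooth functions determine measures, (6) extends to all nonnegative radial $\psi$ supported in $\|y\|<R=3\sqrt\ell$. Define

$$
d\mathbb Q=\operatorname{tr}\widehat A\;\varphi_\sigma(y)\,1\{\|y\|^2\le2\ell\}\,dy\,d\mathbb P(\omega).
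$$

Now take $\psi(y)=\varphi_\sigma(y)\chi(\|y\|^2/\ell)$. Here $0\le\chi\le1$ is a standard cutoff that equals one on $[0,2]$, vanishes on $[3,\infty)$, and satisfies $|\chi^{(j)}|\le(Cj)^{2j}$. Test (4) against the matrix-valued function $p(-\sigma^2\nabla)\nu$. Integration by parts gives

$$
\frac1d\int\operatorname{tr}\big((I-\alpha X)\,p(-\sigma^2\nabla)\nu\big)\,dX=(1-2b)\int\psi\,dy.
$$

Derivatives along $V^\perp$ integrate to zero on a slice. So the same quantity equals

$$
\mathbb E_\omega\int\operatorname{tr}\Big(\widehat A\;p\big(-\sigma^2\textstyle\sum_kQ_k\partial_k\big)\psi(y)\Big)\,dy,
$$

where the derivatives act only on $\psi$. On $\|y\|^2<2\ell$, the Hermite formula turns the differentiated factor into $\varphi_\sigma(y)\,\mathbb Ep(Y+iZ)$. This region contributes the integral in the statement.

It remains to bound the shell $2\ell\le\|y\|^2\le3\ell$. The restriction of $p$ to $V$ has at most $(K+1)^n$ coefficients, each of norm $O(K^{n/2})$ by Cauchy's estimate. Each derivative of $\psi$ of order at most $n$ is bounded by $K^{Cn}\varphi_\sigma$. By (6), the shell contributes at most

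$$
K^{Cn}\,\mathbb P(\chi_K^2\ge2K)\le K^{Cn}e^{-K/8}=O(1/K).
$$

The same tail bound gives $\int\psi=1-O(e^{-K/8})$. ∎

### B.5 Proof of Thm. 5.1

By padding, assume that $K$ exceeds a large constant. Take $\ell=K\sigma^2=\varepsilon\log K$ for a small absolute $\varepsilon>0$, and take $R$ as in Lem. B.4. It suffices to prove $\alpha\sigma^2D/d<2$, because this gives

$$
L+2\lambda>\frac{L\sigma D}{6d\sqrt{\min\{K,d\}}}\ge\frac{Ld}{12}\sqrt{\frac{\varepsilon\log K}{K\min\{K,d\}}}.
$$

Suppose otherwise, and increase $\lambda$ until $\alpha\sigma^2D/d=2$. Let $\mathbb Q$ come from Lem. B.4. In this proof, $\widetilde O$ hides factors $CK^{C\varepsilon}$ with $C$ independent of $\varepsilon$.

For a transcript with $\|Y\|_F^2\le2\ell$ and complex $|t|\le2$, put

$$
\Delta_t=\det\big(I-t(Y+iZ)\big),\qquad \Gamma_t=\operatorname{adj}\big(I-t(Y+iZ)\big),\qquad \Gamma_t^\circ=\Gamma_t-\Delta_tI=t(Y+iZ)\Gamma_t.
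$$

Since $Y+iZ$ is traceless, Lem. B.2 shows that every fixed moment of $|\Delta_t|$, $\|\Gamma_t\|$ and $\|\Gamma_t^\circ\|_F$ is $\widetilde O(1)$. Differentiating in $Z$ along a traceless $Q$ gives

$$
\partial_Q\Delta_t=-it\operatorname{tr}(\Gamma_t^\circ Q),\qquad \partial_Q(\Delta_t\Gamma_t)=it\big(\Gamma_tQ\Gamma_t-2\operatorname{tr}(\Gamma_t^\circ Q)\Gamma_t\big). \tag{7}
$$

Define $\Psi(t)=\mathbb E_Z\Delta_t^2$ and $M(t)=\mathbb E_Z[\Delta_t\Gamma_t]$. Both are polynomials with real coefficients. The matrix $M(t)$ is symmetric, and $M(0)=I$.

**Step 1: $\Psi$ is close to one.** By (7) and Poincaré, $\operatorname{Var}_Z(\Delta_t^2)=\widetilde O(1/K)$. Therefore

$$
|\Psi(t)|^2=\Psi(t)\Psi(\bar t)=\mathbb E_Z[\Delta_t^2\Delta_{\bar t}^2]+\widetilde O(1/K).
$$

Apply Lem. B.4 with $b=0$ to the three polynomials

$$
I,\qquad\det(I-tX)^2I,\qquad\det(I-tX)^2\det(I-\bar tX)^2I.
$$

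This yields $\int|\Psi(t)-1|^2\,d\mathbb Q=\widetilde O(1/K)$. By Cauchy's formula on $|t|=2$ and Markov's inequality, $\sup_{|t|\le1}|\Psi(t)-1|\le1/2$ outside a set of $\mathbb Q$-mass $\widetilde O(1/K)$.

**Step 2: $M(1)$ is positive.** Take expectations in $(I-tY-itZ)\Delta_t\Gamma_t=\Delta_t^2I$ and integrate by parts using (7). With $\Pi_V$ the projection onto $V$, this gives

$$
N(t)M(t)=\Psi(t)I-t^2\,\mathbb E_Z\big[\big(\eta(\Gamma_t^\circ)-2\sigma^2\Pi_V\Gamma_t^\circ\big)\Gamma_t\big].
$$

By (5), the last term has norm $\widetilde O(K^{-1/2})$. Outside the exceptional set, $M(t)$ is therefore invertible for all $t\in[0,1]$. By continuity from $M(0)=I$, we get $M(1)\succ0$.

**Step 3: Contradiction.** On the exceptional set, $\|M(1)\|=\widetilde O(1)$. Since $\varrho\succeq0$ has trace one,

$$
\int\operatorname{tr}(\varrho M(1))\,d\mathbb Q\ge-\widetilde O(1/K).
$$

However, $p(X)=\det(I-X)\operatorname{adj}(I-X)$ begins with $I+X$. By Lem. B.4, the same integral equals $-1+\widetilde O(1/K)$. This is impossible for small $\varepsilon$ and large $K$. ∎

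### B.6 Proof of Thm. 5.2

Suppose an estimator has ridge $L/\kappa$ and, after padding, $d\le K\le cd\sqrt\kappa\log d$. Apply Lem. B.3 with $\delta=1/\kappa$ and $R=2+\delta$. Then $1/\alpha\le2+7/\kappa$. Put $J=\lfloor\varepsilon\sqrt\kappa\log d\rfloor$.

Here $\widetilde O$ hides factors $C_\varepsilon d^{C\varepsilon}$ with $C$ independent of $\varepsilon$. For matrices it refers to the spectral norm, and $\widetilde O_F$ refers to the Frobenius norm.

Define the Chebyshev polynomials by $U_{-1}=0$, $U_0=1$ and $U_{j+1}=xU_j-U_{j-1}$. They satisfy

$$
U_j(t+t^{-1})=\frac{t^{j+1}-t^{-j-1}}{t-t^{-1}},\qquad \partial_QU_j(X)=\sum_{a+b=j-1}U_a(X)\,Q\,U_b(X). \tag{8}
$$

Fix a transcript satisfying the two bounds in Lem. B.3, and let $\widetilde G=Y+W$. Let $\Lambda$ be the largest value of $|U_j^{(i)}(x)|$ over $j\le J+1$, $i\le3$ and $|x|\le\max\{\|G\|,\|\widetilde G\|\}$. On $[-2-u,2+u]$ we have $|U_j|\le(j+1)e^{j\sqrt u}$. Markov's derivative inequality and concentration then show that every fixed moment of $\Lambda$ is $\widetilde O(1)$.

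By Poincaré, the covariance operator of each $U_j(\widetilde G)$ has norm $\widetilde O(1/d)$. Write $M_j=\mathbb EU_j(\widetilde G)$ and $\tau_jI=\mathbb EU_j(G)$.

**Step 1: A recursion for $M_j$.** For symmetric $X$, let

$$
\eta^\perp(X)=\mathbb E[WXW]=\tfrac{\sigma^2}2\operatorname{tr}(X)I+\sigma^2\big(\tfrac12-\tfrac1d\big)X-\eta(X).
$$

Then $\eta^\perp(I)=I-\Sigma\succeq0$ and $\|\eta^\perp\|_{\rm HS}\le\sigma^2\sqrt D=O(1)$. Hence $\mathbb E\|\eta^\perp(U_a(\widetilde G)-M_a)\|_F^2=\widetilde O(1/d)$. Integration by parts in $W$, using (8), gives for $j\le J$

$$
M_{j+1}+M_{j-1}=YM_j+\sum_{a+b=j-1}\eta^\perp(M_a)M_b+\widetilde O_F(d^{-1/2}). \tag{9}
$$

The same calculation with $V=\{0\}$ gives $\tau_{j+1}+\tau_{j-1}=\sum_{a+b=j-1}\tau_a\tau_b+\widetilde O(1/d)$. Starting from $\tau_0=1$ and $\tau_1=\tau_2=0$, induction yields

$$
\tau_j=\widetilde O(1/d)\qquad(1\le j\le J+1). \tag{10}
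$$

Since $\|U_a(\widetilde G)-U_a(G)\|_F\le\Lambda\|Y-Z\|_F$, we get $\|M_a\|_F=\widetilde O(1)$ for $a\ge1$. By (5), for these $a$,

$$
\eta^\perp(M_a)=\tfrac{\sigma^2}2\operatorname{tr}(M_a)I+\widetilde O_F(d^{-1/2}).
$$

Take traces in (9) and use $\sigma^2d/2\le1$. For $j\ge2$ this gives $|\operatorname{tr}M_{j+1}|\le|\operatorname{tr}M_{j-1}|+\widetilde O(1)$. As $M_1=Y$ and $M_2=Y^2-\Sigma$, it follows that $\operatorname{tr}M_a=\widetilde O(1)$ for $a\ge1$. Thus (9) reduces to

$$
M_{j+1}=YM_j-\Sigma M_{j-1}+\widetilde O_F(d^{-1/2}). \tag{11}
$$

Let $M(t)=\sum_{j\le J}t^jM_j$. Modulo $t^{J+1}$, (11) says that $NM-I$ has coefficients $\widetilde O_F(d^{-1/2})$. The sum of the coefficient norms is submultiplicative. A Neumann series therefore shows that $N(t)^{-1}=\sum_jt^j\bar M_j$ satisfies $\bar M_j=M_j+\widetilde O_F(d^{-1/2})$ for $j\le J$.

**Step 2: The determinant is close to one.** Put $\Psi(t)=e^{-t^2\operatorname{tr}\Sigma/2}\det N(t)$. The coefficient of $t^j$ in $-\Psi'/\Psi$ is

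$$
s_j=\langle Y,\bar M_j\rangle-2\langle\Sigma,\bar M_{j-1}\rangle+1_{\{j=1\}}\operatorname{tr}\Sigma.
$$

For $1\le j\le J$, with $Q$ ranging over an orthonormal basis of $\mathbb S_0$, define

$$
h(X)=\langle X,U_j(X)\rangle-\sigma^2\sum_Q\langle Q,\partial_QU_j(X)\rangle.
$$

Integration by parts gives $\mathbb Eh(G)=0$ and

$$
\mathbb Eh(\widetilde G)=\langle Y,M_j\rangle-\sum_{a+b=j-1}\mathbb E\big\langle\eta(U_a(\widetilde G)),U_b(\widetilde G)\big\rangle=s_j+\widetilde O(d^{-1/2}). \tag{12}
$$

For the last equality, the cross-covariance of $U_a(\widetilde G)$ and $U_b(\widetilde G)$ has Hilbert–Schmidt norm at most $d\cdot\widetilde O(1/d)$. So each term with $a,b\ge1$ has absolute value at most $\|\eta\|_{\rm HS}(\|M_a\|_F\|M_b\|_F+\widetilde O(1))$.

We next compare the posterior and prior variances of $h$. Explicitly,

$$
h(X)=\operatorname{tr}\big[XU_j(X)-\sigma^2(\tfrac12-\tfrac1d)U_j'(X)\big]-\tfrac{\sigma^2}2\sum_{a+b=j-1}\operatorname{tr}U_a(X)\operatorname{tr}U_b(X).
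$$

Differentiating gives

$$
\|\nabla h(G)\|_F\le CJ\Lambda^2\sqrt d,\qquad\|\nabla h(\widetilde G)-\nabla h(G)\|_F\le CJ\Lambda^2\|Y-Z\|_F.
$$

The law of $\nabla h(G)$ is invariant under orthogonal conjugation, which acts irreducibly on $\mathbb S_0$. Therefore

$$
\mathbb E\|\Pi_V\nabla h(G)\|_F^2=(K/D)\,\mathbb E\|\nabla h(G)\|_F^2=\widetilde O(1).
$$

Poincaré in $(W,Z)$ now gives $\operatorname{Var}h(G)=\widetilde O(1)$ and $\operatorname{Var}(h(\widetilde G)-h(G))=\widetilde O(1/d)$. It follows that

$$
\mathbb Eh(\widetilde G)^2=\big(\mathbb Eh(\widetilde G)\big)^2+\mathbb Eh(G)^2+\widetilde O(d^{-1/2}).
$$

Integrate against $\mathbb Q$, and apply Lem. B.3 with $\Phi=h^2I$ and $\Phi=I$. With (12), this gives $\int s_j^2\,d\mathbb Q=\widetilde O(d^{-1/2})$. Outside a set of $\mathbb Q$-mass $\widetilde O(d^{-1/4})$, we thus have $|s_j|\le d^{-1/8}$ for all $j\le J$. On these transcripts, the coefficients of $\Psi-1$ up to degree $J$ are $\widetilde O(d^{-1/8})$.

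**Step 3: The last coefficients are small.** The function $\Psi N^{-1}=e^{-t^2\operatorname{tr}\Sigma/2}\operatorname{adj}N$ is entire. Outside the exceptional set, its $j$-th coefficient is $M_j+\widetilde O(d^{-1/8})$ for $j\le J$.

We have $\|Y\|_F^2\le2K\sigma^2$ and $\|\Sigma\|_F^2\le\operatorname{tr}\Sigma\le2K/d$. Lem. B.2 therefore bounds this function by $\exp(1+10r^4K/d)$ on $|t|=r\ge1$.

Choose $r=e^{3/\varepsilon}$ and $c=1/(10r^4)$. By Cauchy's estimate, the coefficients of degrees $J-1$ and $J$ are $O(1/d)$. Hence $M_{J-1}$ and $M_J$ are $\widetilde O(d^{-1/8})$.

**Step 4: Contradiction.** Let $x_0=2+8/\kappa=t_0+t_0^{-1}$ with $t_0>1$. Then $t_0\le e^{3/\sqrt\kappa}$, so $t_0^{J+2}=\widetilde O(1)$.

By (11) and Step 3, outside the exceptional set we have $N(t)M(t)=I+\widetilde O(d^{-1/8})$ on $[0,t_0]$. On this interval, $N(t)\succ0$ by continuity, and $N(t)^{-1}=M(t)+\widetilde O(d^{-1/8})$. Moreover,

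$$
t_0N(t_0^{-1})-t_0^{-1}N(t_0)=(t_0-t_0^{-1})(I-\Sigma)\succeq0.
$$

Inversion reverses the order, so $t_0N(t_0)^{-1}\succeq t_0^{-1}N(t_0^{-1})^{-1}$. For $\Phi=\sum_{j\le J}U_j(x_0)U_j$, formula (8) gives

$$
\mathbb E\Phi(\widetilde G)=\frac{t_0M(t_0)-t_0^{-1}M(t_0^{-1})}{t_0-t_0^{-1}}\succeq-\widetilde O(d^{-1/8})\,I.
$$

On the exceptional set, this matrix has norm $\widetilde O(1)$. So the left side of Lem. B.3 is at least $-\widetilde O(d^{-1/8})$. By (10), the right side equals

$$
1-\alpha x_0+\widetilde O(1/d)\le-\frac1{9\kappa}+\widetilde O(1/d).
$$

Since $\kappa\le d^\varepsilon$, this is a contradiction for small $\varepsilon$ and large $d$. ∎

### B.7 Proof of Thm. 5.3

Set $L=8$ and suppose $K\le cd^2$. Let $\widehat A=\widehat H+8I$. Replace it by zero wherever it is undefined, is not positive semidefinite, or has Frobenius norm above $e^{3cd}$. On valid inputs, this changes its mean by $O(e^{-2cd})$.

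In this proof we work on all symmetric matrices, and $G$ is the GOE with $\sigma^2=2/d$. The seed alone determines the measured subspace $V$. Let $v$ be a uniform unit vector and put $B_v=\Pi_V(vv^\top)$. Then

$$
\mathbb E_v\|B_v\|_F^2=\sum_k\frac{2+(\operatorname{tr}Q_k)^2}{d(d+2)}\le\frac{2K+d}{d^2}.
$$

Let $r=26^4$, and let $\chi_v$ indicate the event $\|B_v\|_F\le1/(2r^2)$. For small $c$, concentration on the sphere gives $\mathbb P(\chi_v=0)\le e^{-6cd}$. Define the entire function

$$
p(z)=\mathbb E\big[\chi_v\,v^\top\widehat A(4I-G)\,v\;\mathcal L_z(v)\big],\qquad \mathcal L_z(v)=\exp\Big(\frac{z\langle B_v,G\rangle-z^2\|B_v\|_F^2/2}{\sigma^2}\Big).
$$

For real $z$, the factor $\mathcal L_z(v)$ changes the input to $H=4I-G-zvv^\top$, and $p(z)\ge0$. For $z\in[-1,1]$, this input is valid unless $\|G\|>3$. For small $c$, unbiasedness therefore gives $p(z)=12-z+O(e^{-2cd})$ on $[-1,1]$.

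For complex $|z|\le r$, let $v'$ be an independent copy of $v$. Then

$$
\mathbb E_G\big\|\mathbb E_v[\chi_vvv^\top\mathcal L_z(v)]\big\|_F^2\le\mathbb E_{v,v'}\big[\chi_ve^{|z|^2d\,v'^\top B_vv'/2}\big]\overset{(a)}{\le}\mathbb E_v\big[\chi_v\det(I-|z|^2B_v)^{-1/2}\big]\overset{(b)}{\le}e^{\sqrt d}.
$$

Here $(a)$ replaces $\sqrt d\,v'$ by a standard Gaussian vector, using Jensen's inequality in the radius. Step $(b)$ uses $|z|^2\|B_v\|_F\le1/2$. By Cauchy–Schwarz, $|p(z)-12+z|\le e^{4cd}$ on $|z|\le r$.

Substitute $z=(\zeta+\zeta^{-1})/2$ and apply Hadamard's three-circle theorem on $1\le|\zeta|\le r$. The point $z=13$ corresponds to $1<\zeta<r^{1/4}$. Hence $|p(13)+1|=O(e^{-cd/2})$, contradicting $p(13)\ge0$. ∎

### B.8 Proof of Thm. 3.1

**Upper bounds.** For bounded $K\ge3$, let $q\in[0,L]$ be one probe from Lem. B.1 along a uniform unit vector $u$. Since

$$
\mathbb E_u[(u^\top Hu)uu^\top]=\frac{2H+\operatorname{tr}(H)I}{d(d+2)},
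$$

the estimator $\frac{dq}{2}\big((d+2)uu^\top-I\big)$ is unbiased and has ridge $dL/2$.

For larger $K\le Cd\log d$, apply Thm. 4.2 with $k\asymp K/\log K$ and $m\asymp\min\{K,d\}$. For $K\ge Cd\log d$, apply Prop. 4.3 with $\sqrt\kappa\asymp K/(d\log d)$.

**Lower bounds.** Let $c,\varepsilon$ be the constants of Thm. 5.2, and let $K\le d^{1+\varepsilon/2}$. Then $\kappa=\max\{1,(K/(cd\log d))^2\}$ is at most $d^\varepsilon$, and Thm. 5.2 gives $\lambda^\star\ge L/\kappa$. This proves the third case.

It also shows that $\lambda^\star=\Omega(L)$ for $K\le d\log d$. In that range $\lambda^\star+L/2=O(\lambda^\star)$, so Thm. 5.1 proves the first two cases. ∎
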